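# A Note on Self-Loops and the Structural Controllability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the structural controllability index (SCOI) depends on self-loops. For a structurally controllable system in which $r$ state nodes have no self-loop, we prove that the SCOI lies between $\mu_{\rm st}$ and $\mu_{\rm st}+\lfloor r/2\rfloor$. Here $\mu_{\rm st}$ is an explicit max–min quantity of the system digraph, computable in polynomial time. The upper end is attained for every $r$, and for $r\le1$ we obtain an exact graph-theoretic characterization. The linking lower bound of Zhang, Cheng, Luo and Xia therefore errs by at most $\lfloor r/2\rfloor$ on these systems, and two-input examples with at most $r$ such nodes have error $\lfloor r/4\rfloor$. For structurally controllable systems with $m$ inputs and all self-loops, the worst-case ratio of the cactus upper bound to the SCOI lies between $1+\frac12+\dots+\frac1m$ and $1+\ln m$.

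## 1. Introduction

The controllability index measures how long it takes to steer a system. For
$$x(t+1)=\tilde Ax(t)+\tilde Bu(t),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^m,$$
put $\mathcal C_k=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{k-1}\tilde B]$. The index is the least $k\ge1$ with $\operatorname{rank}\mathcal C_k=\operatorname{rank}\mathcal C_{k+1}$. If only the zero pattern $(A,B)$ is fixed, the index has a generic value $\mu$, the SCOI.

Pequito et al. [2] proposed a formula for $\mu$ in terms of spanning cacti. Zhang, Cheng, Luo and Xia [1] refuted it, also for systems with all self-loops, and showed that it is an upper bound $\mu_{\rm up}$. They introduced a polynomial-time lower bound $\mu_{\rm low}$ based on linkings, and left exact characterization and computation open. Recent work on input design [3] still has to work around this gap. The obstacle is that linkings can cancel in a determinant, as Poljak [4] showed. Reißig [7] proved that cancellation does not lower the rank of structured block triangular Toeplitz matrices, but the Toeplitz matrices governing $\mathcal C_k$ are not of that form.

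In this note, we bound the effect of cancellation by the number $r$ of *loopless* nodes, that is, state nodes without a self-loop. For structurally controllable systems we prove
$$\mu_{\rm st}\le\mu_{\rm low}\le\mu\le\mu_{\rm st}+\lfloor r/2\rfloor, \tag{1}$$
where $\mu_{\rm st}$ is given by Definition 1. The last inequality is best possible for every $r$. For $r\le1$, we show that $\mu=\mu_{\rm low}$ even without controllability. This settles both questions of [1] for systems with all self-loops. We then show by examples that $\mu-\mu_{\rm low}$ can grow linearly in $r$, and that $\mu_{\rm up}/\mu$ can grow like $\ln m$ even when $r=0$.

Three earlier ideas are used. Our subset condition is the analogue of Klinz's feasibility criterion for flows over time; see [9]. Our induction, which splits at a tight constraint and otherwise specializes a root, follows the pattern of Lovett's proof of the GM-MDS conjecture [10]. Differentiating along a generic family to restrict its indices is the idea behind the Grauert–Mülich theorem [11].

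## 2. Preliminaries

The nonzero entries of $(A,B)$ are independent real parameters. A property is *generic* if it holds outside a proper algebraic variety, and $\operatorname{gk}$ denotes generic rank. The pair is *structurally controllable* if $\operatorname{gk}\mathcal C_n=n$.

The digraph $\mathcal G(A,B)$ has state nodes $X$ and input nodes $U$. It has an edge $x_j\to x_i$ if $A_{ij}\ne0$, and an edge $u_j\to x_i$ if $B_{ij}\ne0$. A *stem* is a simple path from an input node to a state node. "Disjoint" always refers to vertices. For $S\subseteq X$, an *$S$-family* is a nonempty set $\mathcal P$ of disjoint stems that end in $S$. We write $X(\mathcal P)$ for the set of state nodes on these stems.

**Definition 1.** A set $T\subseteq X$ satisfies the *$k$-stem condition* if every nonempty $S\subseteq T$ has an $S$-family $\mathcal P$ with $|S\cup X(\mathcal P)|\le k|\mathcal P|$. If every state node is reachable from $U$, the least $k$ for which $X$ satisfies this condition is
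$$\mu_{\rm st}=\max_{\emptyset\ne S\subseteq X}\ \min_{S\text{-families }\mathcal P}\left\lceil\frac{|S\cup X(\mathcal P)|}{|\mathcal P|}\right\rceil .$$

The *dynamic graph* $\mathcal D_k$ has vertices $x_i^t,u_j^t$ for $1\le t\le k$. Its edges are $x_j^{t+1}\to x_i^t$ for $A_{ij}\ne0$ and $u_j^t\to x_i^t$ for $B_{ij}\ne0$. A *linking into $T\subseteq X$* is a set of disjoint paths from input vertices to $\{x^1:x\in T\}$. Let $d_k(T)$ be its maximum size, and let $\mathcal C_k[T]$ consist of the rows of $\mathcal C_k$ indexed by $T$.

**Lemma 1** ([5], [6]). *For all $k$ and $T$, $\operatorname{gk}\mathcal C_k[T]\le d_k(T)$. Moreover, $\operatorname{gk}\mathcal C_n=d_n(X)$.*

The lower bound of [1] is $\mu_{\rm low}=\min\{k\ge1:d_k(X)=d_n(X)\}$. Lemma 1 gives $\mu_{\rm low}\le\mu$.

**Lemma 2.** *If $d_k(T)=|T|$, then $T$ satisfies the $k$-stem condition.*

**Proof:** Let $\emptyset\ne S\subseteq T$. Give every node capacity one. Give edges between state nodes transit time one, and input edges transit time zero. A linking onto $S$ is then a flow over $k$ periods from $U$ to $S$, of value $|S|$.

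The theorem of Ford and Fulkerson [8] says that a maximum flow over time is obtained by repeating the paths of an integral static flow for as long as the horizon permits. Here these paths form an $S$-family $\mathcal P$, and a stem with $\ell$ state nodes is repeated $k+1-\ell$ times. Thus $|S|\le(k+1)|\mathcal P|-|X(\mathcal P)|$. Since $|S\cap X(\mathcal P)|\ge|\mathcal P|$, the claim follows. $\square$

## 3. Stem formula and a sharp additive bound

In this section, we prove the following two results.

**Theorem 1.** *Suppose that every state node is reachable from $U$ and that $r$ state nodes are loopless. Then $\mu\le\mu_{\rm st}+\lfloor r/2\rfloor$. If $(A,B)$ is structurally controllable, all of (1) holds. For every $r$, some structurally controllable pair with $r$ loopless nodes has $\mu=\mu_{\rm st}+\lfloor r/2\rfloor$.*

**Theorem 2.** *Let $(A,B)$ be any structured pair. If $T\subseteq X$ contains at most one loopless node, then $\operatorname{gk}\mathcal C_k[T]=d_k(T)$ for all $k$. Consequently, a pair with $r$ loopless nodes satisfies $\mu\le\mu_{\rm low}+\max\{r-1,0\}$.*

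The proofs rely on a statement about polynomial matrices. A *structured pencil* $M(s)$ has nonzero entries of the forms $p$, $ps$ or $ps+p'$, where all coefficients are independent parameters, and has at most one entry of degree one in each row. A row is *loopless* if it contains an entry of the form $ps$.

Let $\mathbb R[s]_{<a}$ be the space of polynomials of degree less than $a$, with $\mathbb R[s]_{<0}=0$. For a space $G$ of polynomials or polynomial vectors, put $G^{[g]}=G+sG+\dots+s^gG$.

**Definition 2.** A *profile* $\pi=(\alpha,\beta)$ assigns nonnegative integers $\alpha_i$ to the rows and $\beta_j$ to the columns of $M$, such that
$$\alpha_i\ge\beta_j+\deg M_{ij}\quad\text{whenever }M_{ij}\ne0\text{ and }\beta_j>0 .$$
We set
$$R(\pi)=\bigoplus_i\mathbb R[s]_{<\alpha_i},\qquad V(\pi)=\bigoplus_j\mathbb R[s]_{<\beta_j},\qquad \phi(\pi)=\sum_i\alpha_i-\sum_j\beta_j .$$

Thus $MV(\pi)\subseteq R(\pi)$. For profiles $\pi\le\pi'=(\alpha',\beta')$, ordered coordinatewise, we use the following notation:

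- $W=MV(\pi')+R(\pi)$, a subspace of $R(\pi')$.
- $K=\{v\in V(\pi'):Mv\in R(\pi)\}$, which contains $V(\pi)$.
- $M_0$ is the submatrix on the rows with $\alpha_i=0<\alpha'_i$ and the columns with $\beta'_j>0$.
- $\rho=\rho(\pi,\pi')$ is the number of loopless rows of $M$ with $\alpha_i=0<\alpha'_i$.

Call $(\pi,\pi')$ *$g$-surjective* if, generically,
$$s^gR(\pi')\subseteq W^{[g]} . \tag{2}$$
This property persists when $g$ increases. It also composes. If $(\pi,\pi'')$ is $g_1$-surjective and $(\pi'',\pi')$ is $g_2$-surjective, then
$$s^{g_1+g_2}R(\pi')\subseteq s^{g_1}\big(MV(\pi')\big)^{[g_2]}+\big(s^{g_1}R(\pi'')\big)^{[g_2]}\subseteq W^{[g_1+g_2]} . \tag{3}$$

**Proposition 1.** *If $\phi(\pi'')\ge\phi(\pi')$ for every profile $\pi''$ with $\pi\le\pi''\le\pi'$, then $(\pi,\pi')$ is $\lfloor\rho/2\rfloor$-surjective.*

We need two lemmas. The first is a standard fact about binary forms.

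**Lemma 3.** *Let $G\subseteq\mathbb R[s]_{<a}$ have codimension at most $g$ and contain a polynomial of degree $a-1\geq 0$. Let $\gamma=\gcd G$. Then $\deg\gamma\le g$, and $G^{[g]}$ consists of all multiples of $\gamma$ of degree less than $a+g$.*

**Proof:** The first claim is a dimension count. For the second, divide by $\gamma$ and assume $\gamma=1$.

Clearly $\dim G^{[1]}\ge\dim G+1$. Suppose equality holds. Then $\{f\in G:sf\in G\}$ is a hyperplane of $G$, so it equals the hyperplane $G\cap\mathbb R[s]_{<a-1}$ that contains it. Hence $G$ is spanned by $f,sf,s^2f,\dots$, up to degree $a-1$, where $f$ is a nonzero member of least degree. As $\gamma=1$, this gives $G=\mathbb R[s]_{<a}$.

So passing from $G\subseteq\mathbb R[s]_{<a}$ to $G^{[1]}\subseteq\mathbb R[s]_{<a+1}$ lowers any positive codimension. Repeat $g$ times. $\square$

We also use a classical observation. Suppose a matrix $N$ depends linearly on parameters and has maximal rank at a given point. Then, at that point,
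$$wN=0,\ \ Nv=0\quad\Longrightarrow\quad w\,\frac{\partial N}{\partial p}\,v=0\ \text{ for every parameter }p. \tag{4}$$
Indeed, $v$ extends to a smooth family of kernel vectors, and we can differentiate $Nv=0$.

**Lemma 4.** *Suppose $M$ has no entry of the form $ps+p'$. Suppose that, generically, $\pi'$ is the least profile $\pi''\ge\pi$ with $K\subseteq V(\pi'')$. Then $(\pi,\pi')$ is $g$-surjective for $g=\lfloor\rho/2\rfloor$.*

**Proof:** Fix generic parameter values. Discard the rows with $\alpha'_i=0$ and the columns with $\beta'_j=0$, which play no role. Let $K_j$ be the projection of $K$ to coordinate $j$, and put $I=\{i:\alpha'_i>\alpha_i\}$. Call a nonzero entry *tight* if $\alpha'_i=\beta'_j+\deg M_{ij}$. By minimality of $\pi'$, each $K_j$ contains a polynomial of degree $\beta'_j-1$, and each row in $I$ has a tight entry.

*Step 1: leading coefficients.* Let $L$ be the constant matrix with rows $I$ that keeps the coefficients of the tight entries and is zero elsewhere. It sends the coefficients of $s^{\beta'_j-1}$ in $v\in V(\pi')$ to the coefficients of $s^{\alpha'_i-1}$ in $Mv$. A general element of $K$ therefore yields a kernel vector of $L$ with no zero coordinate. Since $L$ has no zero row, (4) shows that its left kernel is zero.

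So any nonempty set $I'\subseteq I$ of rows of $L$ is independent, and annihilates a nonzero vector supported on the columns it meets. It therefore meets at least $|I'|+1$ columns. In particular, every row in $I$ has two tight entries, and hence a tight *constant* entry.

It also follows that $M_0(z)$ has full row rank for every complex $z\ne0$. To see this, fix a nonempty set $I'$ of its rows. The pairs $(z,y)$, where $y$ has support $I'$ and is taken up to scale, form a variety of dimension $|I'|$. For each such pair, $yM_0(z)=0$ imposes at least $|I'|+1$ independent linear conditions on the parameters. The parameter values admitting such a pair thus lie in a proper variety.

The maximal minors of $M_0$ therefore have greatest common divisor $s^b$ for some $b$. Writing $e_i$ for the unit vectors, we obtain
$$s^be_i\ \text{ lies in the }\mathbb R[s]\text{-span of the columns of }M_0\text{, for every row }i\text{ of }M_0. \tag{5}$$

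*Step 2: a dimension count.* Let $\sigma f=(f-f(0))/s$. Let $Z$ be spanned by the $\rho$ vectors $e_i$ for which row $i$ is loopless and $\alpha_i=0$. For every $v$, the vector $M\sigma v-\sigma Mv$ is constant and supported on loopless rows, so it lies in $Z+R(\pi)$. Hence $\sigma$ preserves both $W+Z$ and
$$\hat K=\{v\in V(\pi'):Mv\in R(\pi)+Z\}.$$
Since $L$ has full row rank, $R(\pi')=W+\sigma R(\pi')$. Iterating this identity gives the first relation below, and multiplying it by $s$ gives the second:
$$R(\pi')=W+Z,\qquad sR(\pi')\subseteq sW+R(\pi'). \tag{6}$$

Put $c=\dim R(\pi')/W$. Taking the $Z$-component of $Mv$ identifies $\hat K/K$ with $W\cap Z$, which has dimension $\rho-c$ by (6). The $j$th projection of $\hat K$ is $\sigma$-invariant and contains a polynomial of degree $\beta'_j-1$, so it is all of $\mathbb R[s]_{<\beta'_j}$. Consequently,
$$K_j\ \text{ has codimension at most }\rho-c\text{ in }\mathbb R[s]_{<\beta'_j}. \tag{7}$$

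*Step 3: short recurrences.* Let $w=(w_i)$ be a linear functional on $R(\pi')^{[g]}=\bigoplus_i\mathbb R[s]_{<\alpha'_i+g}$ that vanishes on $W^{[g]}$. We find nonzero polynomials $\gamma_i$ and $\eta_j$ such that

- (a) $\deg\gamma_i\le g$, and $w_i$ vanishes on the multiples of $\gamma_i$ of degree less than $\alpha'_i+g$;
- (b) $\deg\eta_j<\beta'_j+g$, and $\gamma_i$ divides $M_{ij}\eta_j$ for all $i,j$.

Since $\rho\le2g+1$, either $c\le g$ or $\rho-c\le g$.

Suppose $c\le g$. The $g+1$ functionals $y\mapsto w(s^ty)$, $0\le t\le g$, on $R(\pi')/W$ are dependent. So $w$ vanishes on $fR(\pi')$ for some nonzero $f$ of degree at most $g$. If $\deg f<g$, then $sf$ has the same property by (6). We may thus assume $\deg f=g$, and take all $\gamma_i$ and $\eta_j$ equal to $f$.

Suppose $\rho-c\le g$. Apply (4) to the map
$$V(\pi')^{[g]}\longrightarrow R(\pi')^{[g]}/R(\pi)^{[g]}$$
induced by $M$. Its kernel contains $K^{[g]}$, and $w$ annihilates its image. Every entry of $M$ is a monomial with its own parameter, so $w_i$ vanishes on $G_i^{[g]}$, where $G_i=\sum_jM_{ij}K_j$.

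For $i\in I$, the space $G_i\subseteq\mathbb R[s]_{<\alpha'_i}$ contains $K_j$ for a tight constant entry $M_{ij}$. By (7), Lemma 3 applies, and $\gamma_i=\gcd G_i$ satisfies (a). For $i\notin I$ we have $w_i=0$, and we take $\gamma_i=1$. Any nonzero $\eta_j\in K_j$ then satisfies (b).

*Step 4: conclusion.* By (a), each $w_i$ extends to a functional on $\mathbb R[s]$ that vanishes on the ideal $(\gamma_i)$. For each $j$, the functional $f\mapsto\sum_iw_i(M_{ij}f)$ vanishes when $\deg f<\beta'_j+g$. By (b), it also vanishes on $(\eta_j)$, so it is identically zero.

If $\alpha_i>0$, then $w_i$ vanishes on all polynomials of degree at most $g$, so $w_i=0$. Hence $w$ is supported on the rows of $M_0$ and annihilates the $\mathbb R[s]$-span of its columns. By (5), each $w_i$ vanishes on the ideal $(s^b,\gamma_i)$. This ideal contains $s^g$, because $\deg\gamma_i\le g$. So $w$ vanishes on $s^gR(\pi')$, which proves (2). $\square$

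**Proof of Proposition 1:** We use induction on the sum of the coordinates of $\pi'-\pi$ plus the number of entries of the form $ps+p'$. The case $\pi=\pi'$ is trivial. Since $\rho(\pi,\pi')=\rho(\pi,\pi'')+\rho(\pi'',\pi')$, relation (3) shows that the conclusion for $(\pi,\pi'')$ and $(\pi'',\pi')$ implies the conclusion for $(\pi,\pi')$.

*Case 1: some intermediate profile $\pi''\notin\{\pi,\pi'\}$ has $\phi(\pi'')=\phi(\pi')$.* Both $(\pi,\pi'')$ and $(\pi'',\pi')$ satisfy the hypothesis, and induction applies.

*Case 2: Case 1 fails, and some entry is $M_{ij}=ps+p'$.* Let $M^-$ be obtained by setting $p=0$. Then $\pi,\pi'$ are profiles of $M^-$, with the same $\rho$.

Suppose first that an intermediate profile $\pi''$ of $M^-$ has $\phi(\pi'')<\phi(\pi')$. It is not a profile of $M$, so $\alpha''_i=\beta''_j>0$. Since $\pi'$ and $\pi$ are profiles of $M$, we have $\alpha''_i<\alpha'_i$ and $\beta''_j>\beta_j$. Raising $\alpha''_i$ by one, or lowering $\beta''_j$ by one, therefore gives an intermediate profile of $M$ with value $\phi(\pi'')+1\le\phi(\pi')$. As Case 1 fails, these two profiles are $\pi'$ and $\pi$. Then $R(\pi')/R(\pi)$ is one-dimensional, and the coefficient $p$ shows that $W=R(\pi')$.

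Otherwise $M^-$ satisfies the hypothesis. By induction it satisfies (2) with $g=\lfloor\rho/2\rfloor$, that is,
$$\dim W^{[g]}=\dim\big(W^{[g]}+s^gR(\pi')\big). \tag{8}$$
The generic value of the left side is at least as large for $M$ as for its specialization $M^-$.

The space on the right has codimension in $R(\pi')^{[g]}$ equal to the real dimension of the cokernel of $M_0$ over $\mathbb R[s]/(s^g)$. By the Smith form, this dimension depends only on the least order at $s=0$ of the minors of $M_0$ of each size. The generic order of a minor is the least number of entries of the form $ps$ in a nonzero term of its expansion. This number is the same for $M$ and $M^-$. So the right side of (8) has the same generic value for both, and (8) holds for $M$.

*Case 3: no entry has the form $ps+p'$.* If generically $K=V(\pi)$, the induced map $V(\pi')/V(\pi)\to R(\pi')/R(\pi)$ is injective. It is then surjective, because $\phi(\pi)\ge\phi(\pi')$.

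Otherwise let $\pi''$ be the least profile with $\pi''\ge\pi$ and $K\subseteq V(\pi'')$. It is generically constant, and $\pi\ne\pi''\le\pi'$. Lemma 4 applies to $(\pi,\pi'')$, which has the same space $K$. Induction applies to $(\pi'',\pi')$. $\square$

**Proof of Theorems 1 and 2:** Let $T$ satisfy the $k$-stem condition, with $k\ge1$. Take $M=[sE-A,\,-B]$, where $E$ is diagonal with new free parameters. Its loopless rows are the loopless nodes.

Define $\pi$ by $\beta=0$, with $\alpha_x=0$ for $x\in T$ and $\alpha_x=1$ otherwise. Define $\pi'$ by $\alpha'_x=k$, $\beta'_x=k-1$ and $\beta'_u=k$. For an intermediate profile $\pi''$,
$$\phi(\pi'')-\phi(\pi')=\sum_{x\in X}(\alpha''_x-\beta''_x-1)+\sum_{u\in U}(k-\beta''_u). \tag{9}$$
Let $S=\{x:\alpha''_x=0\}\subseteq T$. Each node of $S$ has $\beta''_x=0$ and contributes $-1$. All other terms are nonnegative.

If $S\ne\emptyset$, take an $S$-family $\mathcal P$ from the $k$-stem condition. Every edge $v\to x$ gives $\alpha''_x\ge\beta''_v$. So the terms along a stem of $\mathcal P$ with $\ell$ state nodes add up to at least $k-\ell$. Hence (9) is at least
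$$k|\mathcal P|-|X(\mathcal P)|-|S\setminus X(\mathcal P)|\ge0,$$
and Proposition 1 applies. Here $\rho$ is the number of loopless nodes in $T$.

Put $\bar A=AE^{-1}$, so that $(\bar A,B)$ is again a generic realization. Define $\Theta(\sum_ts^ty_t)=\sum_t\bar A^ty_t$. Then $\Theta(sy)=\bar A\,\Theta(y)$, and $\Theta$ annihilates the image of $sE-A$. Therefore
$$\Theta(R(\pi'))=\mathbb R^n,\qquad \Theta(W)=\operatorname{Im}\mathcal C_k(\bar A,B)+\mathbb R^{X\setminus T}. \tag{10}$$

For Theorem 1, take $T=X$, $k=\mu_{\rm st}$ and $g=\lfloor r/2\rfloor$. Applying $\Theta$ to (2) gives
$$\operatorname{Im}\bar A^g\subseteq\operatorname{Im}\mathcal C_{k+g}(\bar A,B).$$
In particular, the columns of $\bar A^{k+g}B$ lie in $\operatorname{Im}\mathcal C_{k+g}$, so $\mu\le k+g$. If the pair is structurally controllable, then $d_{\mu_{\rm low}}(X)=n$, and Lemma 2 gives $\mu_{\rm st}\le\mu_{\rm low}$. This proves (1). Equality in its last inequality is automatic for $r\le1$, and Example 1 below covers $r\ge2$.

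For Theorem 2, let $T'\subseteq T$ be the set of end nodes of a maximum linking into $T$. By Lemma 2, the argument above applies to $T'$, with $\lfloor\rho/2\rfloor=0$. By (10), the rows of $\mathcal C_k[T']$ are generically independent. With Lemma 1, this gives $\operatorname{gk}\mathcal C_k[T]=d_k(T)$.

Finally, obtain $T$ from $X$ by removing $\max\{r-1,0\}$ loopless nodes. At $k=\mu_{\rm low}$ we get
$$\operatorname{gk}\mathcal C_k\ge d_k(T)\ge\operatorname{gk}\mathcal C_n-\max\{r-1,0\}.$$
The rank increases at every step until it reaches $\operatorname{gk}\mathcal C_n$, which gives the bound on $\mu$. $\square$

**Example 1 (Theorem 1 is sharp).** Let $q=\lfloor r/2\rfloor\ge1$. Take two loopless paths $z_1\to\dots\to z_q$ and $z'_1\to\dots\to z'_q$. Take also a path $y_1\to\dots\to y_{2q}$ with all self-loops, omitting the one at $y_1$ if $r$ is odd. Add the edges
$$u_1\to z_1,\qquad u_1\to z'_1,\qquad u_2\to y_1,\qquad y_{2q}\to z_1 .$$
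Two disjoint stems cover all $4q$ state nodes, so the pair is structurally controllable. The first column of $A^qB$ is zero. Hence $\operatorname{rank}\mathcal C_k\le q+k$, and $\mu\ge3q$.

The digraph is also spanned by two disjoint trees, rooted at $u_1$ and $u_2$, with $2q$ state nodes each. Given $S$, choose one stem ending in $S$ inside each tree that meets $S$. This shows $\mu_{\rm st}\le2q$. By (1), $\mu=\mu_{\rm st}+q$.

**Remark 1.** The number $\mu_{\rm st}$ does not depend on self-loops. By (1), it equals both $\mu$ and $\mu_{\rm low}$ of the pair obtained by adding all of them. It can therefore be computed in polynomial time by the flow algorithm of [1, Theorem 2]. In these terms, deleting $r$ self-loops from a structurally controllable pair that has all of them raises its SCOI by at most $\lfloor r/2\rfloor$.

## 4. Existing bounds revisited

In this section, we examine how far the two bounds of [1] can be from $\mu$. We begin with the lower bound.

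**Example 2 (error linear in $r$).** Let $a\ge1$ and $q=2a$. Take a loopless cycle on $q$ nodes and a path
$$y_1\to\dots\to y_q\to z_1\to\dots\to z_q$$
with self-loops exactly at the $y_i$. Join $u_1$ to $z_1$ and to every node of the cycle. Join $u_2$ to $y_1$. Then $n=6a$ and $r=4a$. Two disjoint stems, with $q$ and $2q$ state nodes, cover $X$. So the pair is structurally controllable and $\mu\le4a$.

*We have $\mu_{\rm low}=3a$.* A path from $u^\ell$ to $x^1$ in $\mathcal D_{3a}$ corresponds to a walk of length $\ell$ from $u$ to $x$. Choose the following walks, none of which uses a self-loop:

- from $u_2$, lengths $1,\dots,3a$, ending at $y_1,\dots,y_q,z_1,\dots,z_a$;
- from $u_1$, lengths $a+1,\dots,2a$, ending at $z_{a+1},\dots,z_{2a}$;
- from $u_1$, lengths $1,\dots,a$ and $2a+1,\dots,3a$, ending at distinct nodes of the cycle.

The last choice is possible because $u_1$ can enter the cycle anywhere. Traced backwards from their distinct ends, these walks never occupy the same vertex of $\mathcal D_{3a}$. Thus $d_{3a}(X)=n$. With two inputs, no smaller horizon suffices.

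*We have $\mu=4a$.* We construct a polynomial solution of $(sI-A)x=Bu$ for generic parameters. Let $u_1=s^q-\lambda$ be the characteristic polynomial of the cycle. The cycle states are then polynomials, by Cramer's rule. Choose $y_q$ to be the constant that cancels the constant term contributed by $u_1$ to the equation of $z_1$. Then each $z_i$ is a constant multiple of $s^{q-i}$.Solving backwards along the $y_i$ gives a polynomial $u_2$ of degree $q$. Applying $\Theta$ with $E=I$ shows that the coefficient vectors of $u,su,\dots,s^{k-q-1}u$ lie in $\ker\mathcal C_k$. Hence $\operatorname{rank}\mathcal C_k\le k+q$, and rank $3q$ requires $k\ge2q=4a$.

Combining this example with (1) gives the following.

**Corollary 1.** *Among structurally controllable pairs with at most $r$ loopless nodes, the largest value of $\mu-\mu_{\rm low}$ lies between $\lfloor r/4\rfloor$ and $\lfloor r/2\rfloor$.*

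We turn to the upper bound. A *cactus* is built from a stem by successively attaching disjoint cycles, each by one edge from the part already built. For a structurally controllable pair, $\mu_{\rm up}$ is the least $k$ such that $X$ is covered by disjoint cacti with at most $k$ state nodes each. It satisfies $\mu\le\mu_{\rm up}$ [1, Corollary 1]. When $r=0$, cacti can be replaced in this definition by trees rooted at input nodes. Put $H_m=\sum_{i=1}^m1/i$.

**Theorem 3.** *Over structurally controllable pairs with $m$ inputs and $r=0$, the supremum of $\mu_{\rm up}/\mu$ lies between $H_m$ and $1+\ln m$. Without the restriction $r=0$, the supremum is $m$.*

The first part combines (1) with results of Chen et al. on confluent flows. We use their rounding theorem and adapt their harmonic example.

**Lemma 5** ([12]). *Suppose the nonnegative node demands of a digraph can be routed fractionally to $m$ sinks, with every node carrying at most $k$ units, including its own demand. Then they can be routed along a forest directed towards the sinks, with every sink receiving at most $(1+\ln m)k$ units.*

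**Proof of Theorem 3:** Let $r=0$. A linking of size $n$ in $\mathcal D_\mu$ gives a walk from $U$ to each state node, with at most $\mu$ visits to any node in total. Reverse the walks and apply Lemma 5 with unit demands on $X$. This gives $\mu_{\rm up}\le(1+\ln m)\mu$.

For the lower estimate, let $N$ be a multiple of $m!$. For $1\le i\le m$, take $i$ hubs at level $i$, each with edges to $N/i-1$ private leaves. Join every hub at level $i+1$ to every hub at level $i$. Give each hub at level $m$ its own input, and add all self-loops. In any spanning forest, the tree containing the level-one hub contains a hub of every level, together with its leaves. Hence $\mu_{\rm up}\ge NH_m$.

Now route one unit from each state node back to $U$, splitting evenly among the hubs of each subsequent level. Levels $1,\dots,i$ hold $iN$ nodes, counting leaves, so every node carries at most $N$ units. Given a nonempty $S$, let $\mathcal P$ be a largest $S$-family. By Menger's theorem, some $|\mathcal P|$ nodes meet all paths from $U$ to $S$. Thus $|S|\le N|\mathcal P|$. Each stem of $\mathcal P$ has at most $m$ state nodes outside $S$, so $\mu_{\rm st}\le N+m$. By (1), $\mu\le N+m$. Now let $N\to\infty$.

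For arbitrary $r$, we have $\mu_{\rm up}\le n\le m\mu$. To approach this bound, take a loopless cycle on $mq$ nodes, with $q\ge2$. Join the inputs to $m$ equally spaced nodes of the cycle, one each, and give each input a private loopless leaf. Covering the leaves uses all $m$ stems, so one cactus contains the whole cycle and $\mu_{\rm up}=mq+1$.

The columns of $AB,\dots,A^qB$ span the cycle coordinates, and those of $B$ supply the leaf coordinates. Hence $\mu=q+1$. Now let $q\to\infty$. $\square$

## 5. Conclusions

For structurally controllable systems with $r$ loopless nodes, a max–min formula over stems underestimates the SCOI by at most $\lfloor r/2\rfloor$, and this bound is sharp for every $r$. With at most one loopless node, the lower bound of [1] is exact, whereas its upper bound can be too large by a factor of order $\ln m$. Transposition gives the same statements for the structural observability index.

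We have not determined the exact worst-case error of $\mu_{\rm low}$ between $\lfloor r/4\rfloor$ and $\lfloor r/2\rfloor$, and in particular whether $\mu_{\rm low}$ is exact for $r=2,3$. Nor do our results give exact deterministic polynomial-time computation for general $r$.
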